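# NORMAL THEORY NULL DISTRIBUTIONS FOR M-TESTS IN NEARLY BALANCED MULTIVARIATE LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

Maronna-type M-tests are studied for the hypothesis that c regressors have no effect on p responses, the intercept being the only nuisance regression parameter. Both p and c may grow with the sample size n, with (p+c)/n bounded below one. The design is required to have nearly equal leverages, and Huber's score is used with a squared corner slightly above p. If either p/n or the off-diagonal elements of the hat matrix tend to zero, the null distributions of the Wilks, Lawley-Hotelling and Pillai statistics approach their Normal theory counterparts uniformly over all error densities. No moments, symmetry or independence of coordinates are needed. The same is true of Roy's largest root when min(p,c) is bounded. When min(p,c) diverges, the extreme roots are shown to have their Normal theory locations. The proofs rest on a limit theorem for two projections with nearly constant diagonals, one of them randomly permuted, which contains Friedman's second eigenvalue theorem as a special case.

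*AMS Subject classifications:* 62H15, 62E20, 62G35, 60B20.

*Key words and phrases:* Aligned M-tests, growing dimension, leverage, random permutations, robustness of level.

## 1. INTRODUCTION

Let n observations on p responses follow the model

$$Y=\mathbf 1\xi^T+X\beta+\varepsilon, \tag{1.1}$$

where $X$ ($n\times c$) is known, has rank $c$ and satisfies $\mathbf 1^TX=0$, while $\xi$ and $\beta$ are unknown. We wish to test $H_0:\beta=0$. A hypothesis $\beta D=D_0$, with $D$ of full column rank, takes this form when $Y$ is replaced by $YD-XD_0$.

Singer and Sen (1983) constructed M-analogues of the classical MANOVA tests, building on Maronna (1976) and Sen (1982). Their limit theory keeps p and c fixed and, for the Maronna-type method, assumes elliptical errors. They also raised a question, following a suggestion of Pendergast and Broffitt: may such statistics be referred to the Normal theory distributions, with the usual error degrees of freedom? For fixed dimensions those degrees of freedom disappear in the limit. The question has its full force when p and c are comparable with n.

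In that range the least squares tests are well understood for Normal errors (Wachter (1980), Johnstone (2008), Bai, Jiang, Yao and Zheng (2013)). Extensions such as Zheng (2012) and Han, Pan and Yang (2018) assume independent components with finite moments. The high-dimensional sign tests of Paindaveine and Verdebout (2016) replace moments by symmetry assumptions.

We show that, for suitably tuned aligned M-tests in nearly balanced designs, the question has an affirmative answer for *every* error density. The least squares tests do not have this property.

The reason is that a bounded score bounds the leverages of the responses. Box and Watson (1962) and Mardia (1971) saw that the dispersion of leverages governs the permutation variance of the classical criteria. The standardizations of Tyler (1987) and Hettmansperger and Randles (2002) make leverages equal; for a recent two-sample application see [25]. What has to be proved here is that nearly equal leverages alone force Normal theory behavior on the whole set of roots.

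This is a problem about two projections, one of them conjugated by a random permutation. Limiting spectral distributions in related models are treated by Au et al. (2021) and Kunisky (2023), and the latter uses the centered product that appears below. Extreme eigenvalues are known for projections with a fixed block structure (Friedman (2008), Bordenave and Collins (2019), Brito, Dumitriu and Harris (2022)). Our projections come from arbitrary data, so we can assume neither such a structure nor small entries.

We follow the plan of Bordenave, Chafaï and García-Zelada (2022), which is to prove tightness of a characteristic polynomial and then identify its limit from traces of fixed order. Coste, Lambert and Zhu (2022) applied it to sums of permutation matrices. Mohanty and Rajaraman (2025) obtained Friedman's bound up to a constant factor by a related argument. The main new step is a second moment bound for the coefficients with no exponential loss (Theorem 3.1).

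Section 2 describes the tests and the assumptions. Section 3 treats the two projections, and section 4 contains the main result, Theorem 4.1. Section 5 compares the tests with least squares and states what remains open. The longer proofs are in the appendices.

Our notation is as follows:

i) $N=n-1$, $a=p/N$, $b=c/N$, $q=\min(p,c)$ and $I_0=I-n^{-1}\mathbf 1\mathbf 1^T$;

ii) $y_i^T$ is the $i$th row of $Y$, and $H=X(X^TX)^{-1}X^T$;

iii) $\|A\|$ is the operator norm of a matrix $A$;

iv) limits are taken as $n\to\infty$, and the dimensions, design, score function and error law may all depend on $n$.

## 2. DEFINITIONS AND ASSUMPTIONS

Let $u\ge0$ be a weight function and put $\psi(d)=d\,u(d)$. Under $H_0$, estimate location and scatter by a solution of Maronna's equations

$$\sum_{i=1}^n u(d_i)(y_i-\hat\xi)=0,\qquad N^{-1}\sum_{i=1}^n u^2(d_i)(y_i-\hat\xi)(y_i-\hat\xi)^T=\hat\Sigma, \tag{2.1}$$

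where $\hat\Sigma$ is positive definite and $d_i^2=(y_i-\hat\xi)^T\hat\Sigma^{-1}(y_i-\hat\xi)$.

Let $\Psi$ be the $n\times p$ matrix of aligned scores, with rows $u(d_i)(y_i-\hat\xi)^T$. Let $P=\Psi(\Psi^T\Psi)^{-1}\Psi^T$. By (2.1),

$$P\mathbf 1=0,\qquad P_{ii}=\psi^2(d_i)/N. \tag{2.2}$$

The hypothesis and error matrices are $\Psi^TH\Psi$ and $\Psi^T(I-H)\Psi$. Let $\theta_1\ge\dots\ge\theta_q$ be the $q$ largest characteristic roots of $(\Psi^T\Psi)^{-1}\Psi^TH\Psi$, or equivalently of $PH$. The statistics of Wilks, Lawley-Hotelling, Pillai and Roy are

$$\Lambda=\prod_j(1-\theta_j),\qquad T=\sum_j\frac{\theta_j}{1-\theta_j},\qquad V=\sum_j\theta_j,\qquad \theta_1 .$$

The *Normal theory distribution* of a statistic is its null distribution when $u\equiv1$ and the errors are independent and Normal. It has $c$ hypothesis and $n-1-c$ error degrees of freedom.

A sequence of orthogonal projections $P$ in $R^n$, of ranks $p\geq1$, is called *nearly balanced* if

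$$P\mathbf 1=0,\qquad \max_iP_{ii}=O(p/n),\qquad \sum_i(P_{ii}-p/n)^2=o(pn^{-1/2}). \tag{2.3}$$

We shall use the following assumptions.

**A.** The rows of $\varepsilon$ are exchangeable. Equations (2.1) have a solution almost surely, and one is selected by a measurable rule that ignores the order of the observations.

**B1.** $p,c\ge1$ and $a+b\le1-\gamma$ for a fixed $\gamma>0$.

**B2.** $H$ is nearly balanced, that is, (2.3) holds with $H,c$ in place of $P,p$.

**B3.** $\min\{p/n,\ \max_{i\ne j}|H_{ij}|\}\to0$.

**C.** $\sup\psi^2=O(p)$ and $\sup\psi^2\le p+o(n^{1/2})$.

Every design with equal leverages satisfies B2, including balanced one-way layouts with any number of groups. So does every design with $\max H_{ii}=O(c/n)$ and $c=o(n^{1/2})$. Given B2, assumption B3 is automatic if $q=o(n)$.

Huber's function $\psi(d)=\min(d,\kappa)$ satisfies C for all $p$ when $\kappa^2=p+1$. If $p=o(n)$, any $\kappa^2=p+O(p^{1/2})$ will do. The next lemma, proved in appendix C, settles existence for this function.

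**LEMMA 2.1.** *Let $u(d)=\min(1,\kappa/d)$ with $\kappa^2>p$, and let $n\ge p+2$. If every $p+1$ of the $y_i$ are affinely independent, then (2.1) has a solution.*

With this score, therefore, A can be met whenever the errors are independent with a common density.

Finally, (2.2) gives

$$\sum_i(P_{ii}-p/n)^2\le\frac{p\sup\psi^2}{N}-\frac{p^2}{n}=\frac{p(\sup\psi^2-p)}{N}+\frac{p^2}{nN}. \tag{2.4}$$

Under C the score projection $P$ is thus nearly balanced, with bounds that do not depend on the data.

## 3. ASYMPTOTIC PROPERTIES OF THE CHARACTERISTIC ROOTS

Throughout this section and appendices A and B, $P$ and $H$ are *nonrandom* nearly balanced projections whose ranks satisfy B1. We study the $q$ largest roots $\theta_j$ of $PUHU^T$ in two cases:

* the *permutation case*, where $U$ is a uniform permutation matrix;
* the *Haar case*, where $U$ is uniform on the orthogonal matrices that fix $\mathbf 1$.

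The Haar case gives exactly the Normal theory distributions. Statements apply to both cases unless one is specified.

Define

$$A=\frac{P-aI_0}{\{a(1-a)\}^{1/2}},\qquad B=\frac{H-bI_0}{\{b(1-b)\}^{1/2}}.$$

Both matrices have the following properties, for some constant $K\ge1$:

$$A\mathbf 1=0,\qquad \operatorname{tr}A=0,\qquad \operatorname{tr}A^2=N,\qquad \|A\|^2\le N/q, \tag{3.1}$$

$$\max_i\sum_jA_{ij}^2\le K,\qquad \sum_iA_{ii}^2=o(n^{1/2}), \tag{3.2}$$

$$\sum_{i,j}|A_{ij}|^h\le n+o(n)\quad\text{for each fixed }h\ge2. \tag{3.3}$$

Here (3.1) is immediate. From (2.3) we get the second part of (3.2), and also $|A_{ij}|\le K_1a^{1/2}$ for a constant $K_1$. The identity $A^2=I_0+(1-2a)\{a(1-a)\}^{-1/2}A$ gives

$$\sum_jA_{ij}^2\le1+(\gamma a)^{-1/2}|A_{ii}|,$$

which proves the first part. If $K_1a^{1/2}\le1$, then (3.3) follows from (3.1). Otherwise the last display gives $\sum_j|A_{ij}|^h\le1+O(|A_{ii}|)$, and $\sum_i|A_{ii}|=o(n)$.

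Now let

$$f_n(z)=\det(I-zAUBU^T)=\sum_k(-z)^k\Delta_k,\qquad \tau_k=\operatorname{tr}(AUBU^T)^k,$$

$$\theta_0=a+b-2ab,\qquad \sigma=\{a(1-a)b(1-b)\}^{1/2},\qquad x_j=(\theta_j-\theta_0)/\sigma.$$

The space $\mathbf 1^\perp$ splits into subspaces invariant under both projections (Halmos (1969)). There are $q$ planes, on the $j$th of which $AUBU^T$ has determinant 1 and trace $x_j$. Both projections vanish on a further subspace of dimension $N-p-c$. On the remaining $|p-c|$ dimensions, the projection of larger rank is the identity and the other vanishes. Hence

$$f_n(z)=(1-\rho z)^{N-p-c}(1-\rho'z)^{|p-c|}\prod_{j=1}^q(1-zx_j+z^2), \tag{3.4}$$

where $\rho=ab/\sigma$ and $\rho'=\{ab-\min(a,b)\}/\sigma$. This is the analogue of the Ihara-Bass formula for regular graphs. Note that $0<\rho\le(1-\gamma)^{1/2}$ and $-1\le\rho'<0$.

The basic estimate is proved in appendix A.

**THEOREM 3.1.** *For every $\eta>0$ there are $\delta>0$ and $C<\infty$ such that, for all large $n$,*

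$$E\Delta_k^2\le Ce^{\eta k},\qquad 0\le k\le\delta q.$$

The traces of fixed order are treated in appendix B, with the following result.

**LEMMA 3.2.**

*i) Each mixed moment of $\tau_1,\tau_2,\dots$ is bounded in $n$.*

*ii) Under B3, its values in the permutation and Haar cases differ by $o(1)$.*

*iii) If $q\to\infty$, then $\limsup_nE\tau_k^2\le3k^2$.*

*iv) If $q\to\infty$ and B3 holds, the $\tau_k$ converge jointly in law to independent Normal variables $Z_k$. The variance of $Z_k$ is $2k$, and its mean is 1 for even $k$ and 0 for odd $k$.*

**THEOREM 3.3.** *Let $P$ and $H$ be nearly balanced, let B1 hold, and let $q\to\infty$. Then $x_1\to2$ and $x_q\to-2$ in probability. If B3 also holds, then*

$$f_n(z)\longrightarrow\exp\Big(-\sum_{k\ge1}Z_kz^k/k\Big)$$

*in law, for the topology of locally uniform convergence in $|z|<1$.*

<u>Proof</u>: By passing to subsequences we may assume that $\rho$ and $\rho'$ converge.

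<u>Step 1</u>: *The empirical distribution.* Write

$$G_n(z)=\frac{1-z^2}{(1-\rho z)(1-\rho'z)}=1+\sum_{k\ge1}\alpha_kz^k.$$

Partial fractions give $-q\alpha_k=(N-p-c)\rho^k+|p-c|\rho'^k$. Let $t_k$ be the polynomial with $t_k(2\cos\phi)=2\cos k\phi$. By (3.4),

$$\sum_jt_k(x_j)=q\alpha_k+\tau_k. \tag{3.5}$$

The limit $G$ of $G_n$ is analytic on the closed unit disc, since a pole at $-1$ would cancel. With the limiting values of $\rho$ and $\rho'$,

$$\operatorname{Re}G(e^{i\phi})=\frac{2(1-\rho\rho')\sin^2\phi}{|1-\rho e^{i\phi}|^2\,|1-\rho'e^{i\phi}|^2}>0,\qquad 0<\phi<\pi.$$

Let $\nu$ be the law of $2\cos\phi$ when $\phi$ has density $\pi^{-1}\operatorname{Re}G(e^{i\phi})$ on $(0,\pi)$. This is Wachter's law after rescaling. Its support is $[-2,2]$, and $\int t_k\,d\nu=\lim\alpha_k$.

By (3.5) and Lemma 3.2(i), all moments of the empirical distribution $\nu_n$ of the $x_j$ converge in probability to those of $\nu$. Hence the Wasserstein distance between $\nu_n$ and $\nu$ tends to zero in probability.

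<u>Step 2</u>: *A crude bound.* Fix $r<1$. For $|z|=r$,

$$q^{-1}\log|f_n(z)|=\int\log|1-zx+z^2|\,d\nu_n(x)+\operatorname{Re}\sum_{k\ge1}\alpha_kz^k/k.$$

Replace the integrand by its maximum with $2\log(1-r)$. This does not change it on $[-2,2]$, and makes it Lipschitz in $x$, uniformly in $z$. Since

$$\int\log(1-zx+z^2)\,d\nu=-\lim\sum_k\alpha_kz^k/k,$$

the modified right side tends to zero in probability, uniformly in $z$. Thus

$$\max_{|z|=r}|f_n(z)|\le e^{o_P(q)}. \tag{3.6}$$

<u>Step 3</u>: *Tightness.* Let $r'<r$. Choose $\eta$ with $e^{\eta/2}r'<1$, and take $\delta$ from Theorem 3.1. Then $\sum_{k\le\delta q}|\Delta_k|r'^k$ has bounded expectation. By (3.6) and Cauchy's inequalities,

$$\sum_{k>\delta q}|\Delta_k|r'^k\le e^{o_P(q)}\,\frac{(r'/r)^{\delta q}}{1-r'/r}\to0\quad\text{in probability}.$$

By Montel's theorem, $(f_n)$ is tight in the space of analytic functions on the unit disc.

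<u>Step 4</u>: *The limits have no zeros.* Let $f$ be a subsequential limit in law. The $\tau_k$ are polynomials in the $\Delta_k$, so they converge jointly with $f_n$ to variables $\tau_k^\circ$. Near the origin, $f(z)=\exp(-\sum\tau_k^\circ z^k/k)$.

Lemma 3.2(iii) and Fatou's lemma give $E(\tau_k^\circ)^2\le3k^2$. The series therefore converges almost surely throughout the disc, and $f$ has no zeros there. The map $f\mapsto\min_{|z|\le r}|f(z)|$ is continuous, so with probability tending to one $f_n$ has no zero in $|z|\le r$.

By (3.4), this event implies $\max_j|x_j|<r+1/r$. Since $r<1$ is arbitrary and $\nu$ has support $[-2,2]$, the first assertion follows. Under B3, Lemma 3.2(iv) identifies $f$. ∎

## 4. ASYMPTOTIC PROPERTIES OF THE MARONNA-TYPE M-TESTS

We return to the statistics of section 2, and write $\Pr_{\mathcal N}$ for Normal theory probabilities with the same $n$, $p$ and $c$.

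**THEOREM 4.1.** *Let $H_0$ and assumptions A, B1, B2 and C hold.*

*i) If B3 holds, then for $S=\Lambda$, $T$ or $V$,*

$$\sup_t\big|\Pr(S\le t)-\Pr\nolimits_{\mathcal N}(S\le t)\big|\to0. \tag{4.1}$$

*ii) If $q$ is bounded, then B3 holds, and (4.1) is also true for $S=\theta_1$.*

*iii) If $q\to\infty$, then, with or without B3,*

$$\theta_1=\theta_0+2\sigma+o_P(\sigma),\qquad \theta_q=\theta_0-2\sigma+o_P(\sigma).$$

*All statements are uniform over the error laws allowed by A. In particular, for Huber's score with $\kappa^2=p+1$, they are uniform over independent errors with an arbitrary common density on $R^p$.*

<u>Proof</u>: Under $H_0$ and A, the matrix $P$ has the same law as $U^TPU$, where $U$ is an independent uniform permutation matrix. Condition on $P$. The bounds obtained from (2.2) and (2.4) are nonrandom, so every sequence of realizations of $P$ is nearly balanced.

It therefore suffices to compare the permutation and Haar cases for an arbitrary nonrandom sequence. This also gives the uniformity, and (iii) follows from Theorem 3.3.

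For (i) and (ii) we pass to subsequences. It is enough to find an affine standardization of $S$, common to both cases, under which $S$ has the same continuous limit law in each.

Suppose first that $q\to\infty$ and $\rho\to\rho_0$, where $0\le\rho_0<1$. Since $1-\theta_0=\sigma(\rho+\rho^{-1})$,

$$1-\theta_j=(\sigma/\rho)(1-\rho x_j+\rho^2).$$

Moreover,

$$\frac{2\rho-x}{1-\rho x+\rho^2}=\frac1\rho+\frac{\rho-\rho^{-1}}{1-\rho x+\rho^2}.$$

By (3.4), the statistics $\log\Lambda$, $T$ and $V$ are therefore nonconstant affine functions of

$$\rho^{-1}\log f_n(\rho),\qquad f_n'(\rho)/f_n(\rho),\qquad f_n'(0),$$

respectively. The coefficients depend only on $n$, $p$ and $c$.

Fix $r\in(\rho_0,1)$. With probability tending to one, $z^{-1}\log f_n(z)$ is analytic in $|z|\le r$. By Theorem 3.3 the three quantities converge in law to

$$-\sum_kZ_k\rho_0^{k-1}/k,\qquad -\sum_kZ_k\rho_0^{k-1},\qquad -Z_1 .$$

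These are Normal variables with variances at least 2, so (4.1) follows.

Suppose next that $q$ is constant, and that $q'=\max(p,c)$ is either constant or divergent. In the Haar case the $\theta_j$ are the roots of $(W_1+W_2)^{-1}W_1$, where $W_1$ and $W_2$ are independent standard $q\times q$ Wishart matrices with $q'$ and $N-q'$ degrees of freedom (Muirhead (1982, ch. 10)).

If $q'$ is constant, the $x_j$ converge in law to the roots of $\{W_1-(p+c)I\}/(pc)^{1/2}$. If $q'\to\infty$, the central limit theorem and the delta method give convergence to the roots of a scaled matrix from the Gaussian orthogonal ensemble. Either limit, with the roots in random order, has a density and finite exponential moments near the origin. It is thus determined by its moments.

By (3.5), any symmetric polynomial in the $x_j$ is a polynomial in the $\tau_k$ with bounded coefficients. Lemma 3.2(i) gives convergence of moments in the Haar case, and Lemma 3.2(ii) transfers it to the permutation case. Hence $(x_1,\dots,x_q)$ has the same limit law in both, which proves (ii).

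Finally, here $\sigma\to0$ and $\theta_0\le1-\gamma$. Each of $\log\Lambda$, $T$ and $V$ is then an affine function of $\sum_jx_j+o_P(1)$, which completes (i). ∎

The proof shows more than was stated. The permutation distributions of the statistics satisfy the same conclusions, uniformly over all data sets for which (2.1) has a solution.

## 5. ROBUSTNESS OF LEVEL AND SCOPE OF THE RESULTS

*Least squares fails.* Take two samples in proportions $\phi$ and $1-\phi$, and let $p/n\to a_0\in(0,1)$. Then B1-B3 hold, and $H=vv^T$ for a unit vector $v$. Let the errors be spherical, with radii $\exp(Mg_i)$ for independent standard Normal $g_i$.

As $M\to\infty$ with $n$ fixed, the column space of $\varepsilon$ converges to the coordinate subspace indexed by the set $J$ of the $p$ largest radii. The least squares root therefore converges to

$$\sum_{i\in J}v_i^2+(n-p)^{-1}\Big(\sum_{i\in J}v_i\Big)^2 .$$

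Here $J$ is a simple random sample, and the second term is $O_P(n^{-1})$. Let $M=M_n$ grow fast enough. Then $n^{1/2}(\theta_1-p/n)$ is asymptotically Normal, with mean zero and variance

$$a_0(1-a_0)\,\frac{(1-2\phi)^2}{\phi(1-\phi)}.$$

The Normal theory variance is $2a_0(1-a_0)$. For $\phi=0.1$, Hotelling's nominal 5% test thus has a limiting level of about 19%. By Theorem 4.1 the M-test has limiting level 5% under the same errors.

*B3 cannot simply be dropped from (4.1).* Let $n$ be a multiple of 3 and $p=c=n/3-1$. Take a one-way layout with groups of three. Let the errors be the vertices of a simplex, each repeated three times, in random order. For Huber's score with $\kappa^2=p+1$, the sample mean and covariance solve (2.1). Then $9V$ is an integer with bounded variance. It has an atom of mass bounded away from zero, so (4.1) fails.

*Friedman's theorem.* Let $P+n^{-1}\mathbf 1\mathbf 1^T$ average over blocks of a fixed size $d\ge3$, and let $H+n^{-1}\mathbf 1\mathbf 1^T$ average over pairs. The permutation case is the configuration model of a random $d$-regular graph, with nontrivial adjacency eigenvalues $d(2\theta_j-1)$. Theorem 3.3 says that the extreme ones converge to $\pm2(d-1)^{1/2}$.

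*Canonical correlations.* Let $X$ itself be a matrix of scores satisfying C, computed from a second sample independent of $Y$. By (2.2) and (2.4), B2 holds automatically. Under B1 and $q\to\infty$, the extreme squared canonical correlations between the two sets of scores then have their Normal theory locations, whatever the two marginal densities.

Three questions are not settled here. We do not prove a Tracy-Widom law for $\theta_1$ when $q\to\infty$, so (iii) does not calibrate Roy's test. We do not treat fixed nuisance regressors other than the intercept, since they destroy the exchangeability of the scores. Nor do we study power.

## APPENDIX A

Let $\Omega_s$ be the set of $s$-tuples of distinct elements of $\{1,\dots,n\}$. When $s=2m+l$, write a tuple as $(\mathbf i,\mathbf i',\mathbf v)$, with parts of lengths $m,m,l$. For a function $\varphi$ on such tuples, put

$$\|\varphi\|_2^2=\sum_{\Omega_s}|\varphi|^2,\qquad [\varphi]^2=\|\varphi\|_2^2/(m!^2\,l!).$$

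For a matrix $R$, let $R_{m,l}(\mathbf i,\mathbf i',\mathbf v)$ be the minor with rows $(\mathbf i,\mathbf v)$ and columns $(\mathbf i',\mathbf v)$. Thus $[R_{m,l}]^2$ is the sum of $|\det R_{IJ}|^2$ over sets with $|I|=|J|=m+l$ and $|I\cap J|=l$.

We need one lemma on minors and one on the symmetric group.

**LEMMA A1.** *Let $0<\eta\le1$. There are $\delta>0$ and $C$ such that the following holds for large $n$. If $1\le k\le\delta q$, $m+l\le k$, and $t$ is complex with $|t|^2\le k/n$, then $R=A(I+tA)^{-1}$ satisfies*

$$[R_{m,l}]^2\le Ce^{6\eta k}\,\frac{n^{m+l/2}}{m!\,(l!)^{1/2}}.$$

<u>Proof</u>: Constants $C$ may depend on $\eta$ and $K$, but not on $\delta\le1/4$. By (3.1), $|t|\,\|A\|\le\delta^{1/2}$. The matrix $R-A=-tA(I+tA)^{-1}A$ therefore has entries at most $2K|t|$ in modulus, and Frobenius norm at most $2(\delta n)^{1/2}$.

Put $w_{ij}=|R_{ij}|^2=w_{ji}$. For small $\delta$ and large $n$, (3.1)-(3.3) give

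$$\sum_jw_{ij}\le4K,\qquad \sum_iw_{ii}\le C(n^{1/2}+k),\qquad \sum_{i,j}w_{ij}^h\le(1+\eta)n\quad(h=1,2).$$

Define $\omega_1,\omega_2>0$ by $n\omega_1^2=m+\eta k$ and $n\omega_2^2=l+\eta k$. Put $L=\omega_2/\omega_1$ and $\omega=\omega_1^2/\omega_2$. Then $L\le C$ and $\omega\le C(k/n)^{1/2}$, so $\omega<1$ for small $\delta$.

Let $\zeta_1,\dots,\zeta_n$ be independent, equal to $L$ with probability $\omega$ and to 0 otherwise. Then $E\zeta_i=\omega_1$ and $E\zeta_i^2=\omega_2$. With $D=\operatorname{diag}(\zeta_i)$, the Cauchy-Binet formula and Hadamard's inequality give

$$\omega_1^{2m}\omega_2^l\,[R_{m,l}]^2\le E\det(I+D^{1/2}RDR^*D^{1/2})\le E\prod_i\Big(1+\zeta_i\sum_jw_{ij}\zeta_j\Big).$$

Expand the product. Its terms correspond to directed graphs in which at most one arrow leaves each vertex, an arrow $i\to j$ having weight $w_{ij}\zeta_i\zeta_j$. Expected weights factor over connected components. The right side is therefore at most $e^\Sigma$, where $\Sigma$ is the total expected weight of the connected graphs with at least one arrow. These are of four kinds.

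* Single arrows between distinct vertices contribute at most $(1+\eta)n\omega_1^2$.
* Cycles of length two contribute at most $(1+\eta)n\omega_2^2/2$.
* Graphs with a loop and at most two vertices contribute at most $C\omega\sum_iw_{ii}\le C(k^{1/2}+k\delta^{1/2})$.
* On $v\ge3$ labelled vertices there are at most $(v+1)^v$ shapes, each with at most $v$ arrows. Summing along a spanning tree and dividing by $v!$ bounds their contribution by $n(C\omega)^v$. The sum over $v\ge3$ is at most $Ck\delta^{1/2}$.

For small $\delta$, it follows that $\Sigma\le m+l/2+5\eta k+C$. Hence

$$[R_{m,l}]^2\le Ce^{5\eta k}(en/m)^m(en/l)^{l/2},$$

where a factor with exponent zero equals one. Stirling's formula completes the proof. ∎

The group $S_n$ acts on functions on $\Omega_s$ by relabelling the values. For a partition $\lambda$ of $n$, let $\dim\lambda$ be the dimension of its irreducible representation, and call $d=n-\lambda_1$ its *level*. We use three classical facts (Macdonald (1995, ch. I)).

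* *Pieri's rule.* The restriction of $\lambda$ to $S_s\times S_{n-s}$ contains $\mu\otimes\text{trivial}$ exactly when $\lambda/\mu$ is a horizontal strip, that is, has no two boxes in one column.
* *The hook formula.* $\dim\lambda$ is $n!$ divided by the product of the hook lengths.
* *The content formula.* The sum of all transpositions acts on $\lambda$ as the scalar $\operatorname{ct}(\lambda)$, the sum over its boxes of column index minus row index.

Say that a function on $\Omega_{2m+l}$ has *minor symmetry* if it is alternating in $\mathbf i$, alternating in $\mathbf i'$, symmetric in $\mathbf v$, and annihilated by antisymmetrization over any $m+1$ of its first $2m$ arguments.

**LEMMA A2.** *Let $n\ge3s$, and let $\varphi\ne0$ be a $\lambda$-isotypic function on $\Omega_s$. Then $d\le s$, and the following hold.*

*i) If $\partial_t\varphi$ is the sum of $\varphi$ over its $t$th argument, regarded as a function on $\Omega_{s-1}$, then*

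$$\sum_{t=1}^s\|\partial_t\varphi\|_2^2\ge(s-d)(n-2s)\|\varphi\|_2^2 .$$

*ii) If $d=s=2m+l$ and $\varphi$ has minor symmetry, then $\lambda$ is one of at most three partitions determined by $(m,l)$, and*

$$\dim\lambda\ge\frac{(n-s)^s}{e(s+1)^3\,m!^2\,l!}.$$

<u>Proof</u>: Regard $\varphi$ as a function of a full ordering of $1,\dots,n$, invariant under permutations of the last $n-s$ positions. The left and right isotypic decompositions of the regular representation coincide. By Pieri's rule, under permutations of the first $s$ positions $\varphi$ involves only shapes $\mu$ for which $\lambda/\mu$ is a horizontal strip. In particular $d\le s$.

i) In terms of transpositions of positions,

$$\sum_t\partial_t^*\partial_t=s+\sum_{t\le s<t'}(t\ t').$$

On the part of shape $\mu$, this operator has the eigenvalue

$$s+\operatorname{ct}(\lambda)-\operatorname{ct}(\mu)-\binom{n-s}{2}.$$

The strip misses exactly $s-d$ of the $n-d$ columns of $\lambda$, and each missed column has index at most $s$. The sum of (column index $-1$) over the strip is thus at least

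$$\binom{n-d}{2}-(s-d)s\ \ge\ \binom{n-s}{2}+(s-d)(n-2s).$$

The sum of (row index $-1$) is at most $d\le s$. This proves (i).

ii) Now $\mu$ is $\lambda$ with its first row removed. Consider permutations of the first $2m$ arguments. The two alternation properties allow only shapes with at most two columns. The antisymmetrization property allows only shapes with at most $m$ rows. The only possible shape is therefore $(2^m)$.

Since $\varphi$ is symmetric in $\mathbf v$, the skew shape $\mu/(2^m)$ is a horizontal strip. If $m=0$, then $\mu=(l)$. Otherwise the strip has zero, one or two boxes in row $m+1$, and the rest in row 1. This leaves at most three choices.

For $m\ge1$, the hooks in the first row of $\mu$ have product at most $s^2l!$. The other rows fit inside $(2^m)$, so their hooks have product at most $(m+1)!\,m!$. In all cases the hook product of $\mu$ is at most $(s+1)^3m!^2l!$.

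With $\mu'$ the conjugate of $\mu$, the first row of $\lambda$ contributes

$$\prod_{t\le n-s}(n-s-t+1+\mu'_t)\le(n-s)!\,e^{s/(n-2s+1)}\le e\,(n-s)!.$$

The hook formula gives the bound. ∎

<u>Proof of Theorem 3.1</u>. Take $k\ge1$, $0<\eta\le1$ and $\delta$ small.

<u>Step 1</u>: *Reduction to one matrix.* Let $F_A$ be the $k$th compound matrix of $A$, and use the Frobenius inner product and norm. Orthogonal matrices act on compounds by conjugation, and $\Delta_k=\langle F_A,U\cdot F_B\rangle$. Thus

$$E\Delta_k^2=\langle F_A\otimes F_A,\ \mathcal E(F_B\otimes F_B)\rangle,$$

where $\mathcal E$ is the orthogonal projection on the invariant tensors. In both cases these tensors are permutation invariant. By the Cauchy-Schwarz inequality, it suffices to bound $E\langle F,\Pi\cdot F\rangle^2$ for $F=F_A$ and a uniform permutation $\Pi$. The same bound will hold for $F_B$.

Let $F^\lambda$ be the isotypic components of $F$. Schur's orthogonality relations give

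$$E\langle F,\Pi\cdot F\rangle^2\le\sum_\lambda\|F^\lambda\|_2^4/\dim\lambda. \tag{A.1}$$

<u>Step 2</u>: *A recursion.* For $j+m+l=k$, define on $\Omega_{2m+l}$

$$F_{j,m,l}(\mathbf i,\mathbf i',\mathbf v)=\sum_{\mathbf v'\in\{1,\dots,n\}^j}\det A_{(\mathbf i,\mathbf v,\mathbf v'),(\mathbf i',\mathbf v,\mathbf v')} .$$

These functions have minor symmetry, and only the antisymmetrization property needs comment. If the principal submatrix on $(\mathbf v,\mathbf v')$ is invertible, the summand is its determinant times a minor of a symmetric Schur complement. Each term of that minor is invariant under $m$ disjoint transpositions of the $2m$ arguments. Any $m+1$ arguments contain one of the transposed pairs, so the antisymmetrization vanishes. The singular case follows by continuity, and summands with repeated rows are zero.

Fix $\lambda$, of level $d$, and put $\chi(j,m,l)=[F^\lambda_{j,m,l}]^2$. This is taken as zero when an index is negative. Then

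$$\|F^\lambda\|_2^2=\sum_{m+l=k}\chi(0,m,l). \tag{A.2}$$

Summing $F_{j,m,l}$ over one argument in $\mathbf v$ gives $F_{j+1,m,l-1}$.

Now sum over one argument in $\mathbf i$. The sum over all $n$ values vanishes, because $A\mathbf 1=0$. Values that repeat another row contribute zero. The sum over the unused values is therefore minus the sum over the $m$ values in $\mathbf i'$. Each of these $m$ terms is $F_{j,m-1,l+1}$, up to sign and a permutation of arguments. The same applies to an argument in $\mathbf i'$.

These identities, and minor symmetry, pass to the isotypic components. Put $s=2m+l$ and $n'=n-4k$. Lemma A2(i), divided by $m!^2l!$, yields

$$(s-d)\,n'\,\chi(j,m,l)\le\chi(j+1,m,l-1)+2m(l+1)\,\chi(j,m-1,l+1).$$

Here $2m(l+1)\le2k^2$, and each move on the right lowers $s$ by one. Iterate until $s=d$. There are at most $\binom{i+j}{i}$ paths with $j$ moves of the first kind and $i$ of the second. Their common denominator is $(i+j)!\,n'^{\,i+j}$. Summing over $i$, we obtain, for $m_0+l_0=k$,

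$$\chi(0,m_0,l_0)\le e^{2k^2/n'}\max\Big\{\frac{\chi(j,m,l)}{j!\,n'^{\,j}}:\ j+m+l=k,\ 2m+l=d\Big\}. \tag{A.3}$$

<u>Step 3</u>: *The terminal values.* For ordered index sets $I,J$ of equal size, evaluate

$$\det\begin{pmatrix}A_{IJ}&tA_{I\,\cdot}\\A_{\cdot\,J}&I_n+tA\end{pmatrix}$$

in two ways: by a Schur complement, and by expansion along the identity block. This shows that $F_{j,m,l}/j!$ is the coefficient of $t^j$ in $\det(I+tA)\,R_{m,l}$, with $R$ as in Lemma A1.

By (3.1), $|\det(I+tA)|^2\le\exp(n|t|^2)$. Apply Cauchy's formula on the circle $|t|^2=j/n$, or take $t=0$ if $j=0$. With Lemma A1 this gives

$$\chi(j,m,l)\le[F_{j,m,l}]^2\le j!^2(en/j)^j\cdot Ce^{6\eta k}\,\frac{n^{m+l/2}}{m!\,(l!)^{1/2}}.$$

<u>Step 4</u>: *Conclusion.* Lemma A2(ii) applies to each nonzero term in (A.3). We also have

$$j!(e/j)^j\le e(k+1)^{1/2},\qquad (n/n')^j\{n/(n-d)\}^{d/2}\le e^{6k^2/n'}.$$

Since $k\le\delta n$, (A.2), (A.3) and step 3 give, for small $\delta$,

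$$\|F^\lambda\|_2^2\le Ce^{7\eta k}(\dim\lambda)^{1/2}.$$

By (A.3) and Lemma A2(ii), at most $3(k+1)^2$ of the $F^\lambda$ are nonzero. The right side of (A.1) is therefore at most $Ce^{15\eta k}$. Since $\eta$ is arbitrary, the theorem follows. ∎

## APPENDIX B

Let $\Gamma$ be a finite multigraph without isolated vertices. Loops are allowed and count twice in the degree. Define

$$W(\Gamma,A)=\sum_{\phi}\ \prod_{\text{edges }xy}A_{\phi(x)\phi(y)},$$

where $\phi$ ranges over all maps from the vertices to $\{1,\dots,n\}$. This sum factors over connected components. A *bundle* is a loopless graph on two vertices with at least two edges.

**LEMMA B1.** *If $\Gamma$ is connected and has $v$ vertices, then $W(\Gamma,A)=O(n^{v/2})$. Moreover:*

*i) $W=o(n^{v/2})$, unless $\Gamma$ is a bundle or a simple cycle with $v\ge3$.*

*ii) For such a cycle, $W=o(n^{v/2})$ if $q\to\infty$.*

*iii) For a bundle with $h$ edges, $|W|\le n+o(n)$. If $h=2$, then $W=N$. If $h\ge3$ and $\max_{i\ne j}|A_{ij}|\to0$, then $W=o(n)$.*

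<u>Proof</u>: For a cycle, $|\operatorname{tr}A^v|\le N\|A\|^{v-2}$. This and (3.1)-(3.3) give all the claims for cycles and bundles. By (3.1), $W=0$ if $\Gamma$ is a single loop or has a vertex of degree one.

In the remaining cases take absolute values. Order the vertices so that each one after the first is adjacent to an earlier one, and sum them out in reverse order. Entries are bounded, so surplus edges may be dropped. By (3.2) and the Cauchy-Schwarz inequality, the factors are as follows.

* The first vertex costs $n$. It costs $o(n^{3/4})$ if it has a loop, and $o(n^{1/2})$ if it has two.
* A later vertex costs $O(n^{1/2})$. It costs $o(n^{1/4})$ if it has a loop, and $O(1)$ if it has two edges to earlier vertices.

The basic bound is thus $O(n^{(v+1)/2})$, and we must gain a factor $o(n^{-1/2})$.

Suppose that $\Gamma$ without its loops is a tree. If $v=1$, there are at least two loops. Otherwise two leaves of the tree carry loops, and we start the ordering at one of them. Either way the gain is obtained.

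If it is not a tree, start the ordering along a shortest cycle of length at least two. Closing the cycle gains $O(n^{-1/2})$. If some vertex is outside the cycle, the last vertex in the ordering has a loop or two backward edges, which gains a further $o(1)$. If none is outside, $\Gamma$ is a cycle or bundle with at least one loop added. Starting at a looped vertex again gains $o(1)$. ∎

<u>Proof of Lemma 3.2</u>. Represent $\tau_{k_1}\cdots\tau_{k_r}$ by $r$ polygons of lengths $2k_1,\dots,2k_r$, with edges marked alternately $A$ and $B$. For a partition $\pi$ of the vertices, identify the vertices in each block. Let $\Gamma_\pi^A$ and $\Gamma_\pi^B$ be the resulting graphs of $A$-edges and $B$-edges. In both, the degree of a block equals its size.

In the permutation case, the expectation is a sum over $\pi$. Each term is the product of the two graph sums, restricted to injective maps, divided by $n(n-1)\cdots(n-|\pi|+1)$. By Möbius inversion, an injective sum differs from $W$ by a fixed linear combination of sums for graphs with fewer vertices. Lemma B1 therefore gives

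$$E\prod_i\tau_{k_i}=\sum_\pi n^{-|\pi|}\,W(\Gamma_\pi^A,A)\,W(\Gamma_\pi^B,B)+o(1). \tag{B.1}$$

In the Haar case, work in an orthonormal basis of $\mathbf 1^\perp$. Collins and Śniady (2006) show that, for fixed $h$,

$$E\prod_{t=1}^{2h}U_{i_tj_t}=\sum_{\pi,\pi'}\operatorname{Wg}(\pi,\pi'),\qquad \operatorname{Wg}(\pi,\pi')=N^{-h}\{1_{\pi=\pi'}+O(N^{-1})\}.$$

The sum is over pairings $\pi$ and $\pi'$ on whose pairs the $i_t$ and the $j_t$, respectively, are constant. For pairings the graph sums are products of traces, so they do not depend on the basis. Hence (B.1) holds in the Haar case with the sum restricted to pairings. This proves (i).

Under B3, the smaller of $\max_{i\ne j}|A_{ij}|$ and $\max_{i\ne j}|B_{ij}|$ tends to zero. Indeed $A_{ij}=O(a^{1/2})$, while $H_{ij}^2/b=O(|H_{ij}|)$. By Lemma B1, every partition with a block of size other than two is then negligible. This proves (ii).

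Now let $q\to\infty$. A partition is negligible unless all components of both graphs are bundles. Each such partition contributes at most $1+o(1)$ in modulus. In it, every block has one $A$-neighbor and one $B$-neighbor. The blocks thus form disjoint alternating cycles, and each polygon winds around one of them.

For $\tau_k^2$, the two polygons may use different cycles, in at most $k^2$ ways. They may also share a cycle of length $2d\le2k$, with $2d$ choices for the starting block of the second polygon. The total is at most $3k^2$, which proves (iii).

If B3 also holds, only pairings remain, and each contributes $1+o(1)$. Every cycle is then covered exactly twice. Either one polygon with even $k$ winds around it twice, which happens in one way, or two polygons with the same $k$ cover it once each, which happens in $2k$ ways. This is Wick's formula for the variables $Z_k$, and (iv) follows. ∎

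## APPENDIX C

<u>Proof of Lemma 2.1</u>. For $w\in(0,1]^n$, let $\xi(w)=\sum w_iy_i/\sum w_i$. Let $\Psi(w)$ have rows $w_i\{y_i-\xi(w)\}^T$. This matrix has rank $p$, and its leverages $\ell_i(w)$ are continuous and sum to $p$. Put $\ell^*=\kappa^2/N>p/N$.

It suffices to find $w$ such that $\ell_i\le\ell^*$ for all $i$, with equality whenever $w_i<1$. For then $\hat\xi=\xi(w)$ and $\hat\Sigma=\Psi^T\Psi/N$ give $\ell_i=w_i^2d_i^2/N$, so that $w_i=\min(1,\kappa/d_i)$.

For $0<t<1$, map $[t,1]^n$ into itself by replacing $w_i$ with $w_i+\ell^*-\ell_i(w)$, truncated to $[t,1]$. Brouwer's theorem gives a fixed point. At this point $w_i>t$ implies $\ell_i\le\ell^*$, and $w_i<1$ implies $\ell_i\ge\ell^*$. We are done if $\min w_i>t$ for some $t$.

Otherwise let $t\to0$ along a sequence on which every ratio $w_i/t$ converges in $[1,\infty]$. Let $J$ be the set of indices with infinite limit, and let $s=|J|$. Since $\min w_i=t$, we have $s<n$. Since $\sum\ell_i<n\ell^*$, some weight equals one, so $s\ge1$. For $i\notin J$, eventually $\ell_i\ge\ell^*$.

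Let

$$\ell_i^+=\max_g\ \frac{w_i^2g(y_i)^2}{\sum_jw_j^2g(y_j)^2},$$

where $g$ ranges over the nonzero affine functions. These are the leverages of a $(p+1)$-dimensional space containing the columns of $\Psi(w)$. Thus $\ell_i\le\ell_i^+$ and $\sum\ell_i^+=p+1$.

If $s\ge p+1$, the values of $g$ at the points of $J$ determine $g$. Then $\ell_i^+\to0$ for $i\notin J$, a contradiction.

If $s\le p$, then for each $i\in J$ some $g$ vanishes at the other points of $J$ but not at $y_i$. Hence $\ell_i^+\to1$ for $i\in J$. It follows that

$$\ell^*\le\frac{p+1-s}{n-s}\le\frac pN,$$

again a contradiction. ∎
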